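# A Short Proof of the Equivalence between Optimized Adaptive-Lasso and Generalized Ridge Estimators with Orthogonal Explanatory Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear regression with orthogonal explanatory variables, in which the least-squares residual and all least-squares coefficients are nonzero. Weight the adaptive-Lasso (AL) penalty by the reciprocal absolute values of these coefficients. Ohishi, Yanagihara & Kawano (2019) showed that the AL and generalized ridge (GR) estimators then coincide when both are tuned by the same model selection criterion (MSC), taken from a class of functions of the residual sum of squares and the trace of the hat matrix. Their proof relies on a separate theorem that reduces the ridge parameters to a single parameter. We give a short self-contained proof that includes this reduction: a GR estimate that is not an AL estimate fits strictly worse than the AL estimate with the same trace. The proof uses no derivatives, and the criterion need only be strictly increasing in the residual sum of squares. We also obtain the common minimizer of the GCV criterion from the Cauchy–Schwarz inequality.

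**Key words:** Adaptive-Lasso, Degrees of freedom, GCV criterion, Generalized ridge regression, Model selection criterion, Nonnegative garrote.

## 1. Introduction

Let $\boldsymbol y$ be an $n$-dimensional response vector and $\boldsymbol X$ an $n\times k$ matrix of explanatory variables, both centered. The explanatory variables are taken to be orthogonal:

$$\boldsymbol X'\boldsymbol X=\boldsymbol D=\mathrm{diag}(d_1,\dots,d_k),\qquad d_j>0,\qquad k<n-1.$$

The residual sum of squares $\mathrm{RSS}(\boldsymbol\beta)=\|\boldsymbol y-\boldsymbol X\boldsymbol\beta\|^2$ is minimized by the least-squares estimator (LSE) $\boldsymbol b=(b_1,\dots,b_k)'=\boldsymbol D^{-1}\boldsymbol X'\boldsymbol y$. The generalized ridge estimator (GRE) $\hat{\boldsymbol\beta}^{\mathrm{GR}}_{\boldsymbol\theta}$ of Hoerl & Kennard (1970) and the adaptive-Lasso estimator (ALE) $\hat{\boldsymbol\beta}^{\mathrm{AL}}_\lambda$ of Zou (2006) minimize, respectively,

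$$\mathrm{PRSS}^{\mathrm{GR}}(\boldsymbol\beta)=\mathrm{RSS}(\boldsymbol\beta)+\sum_{j=1}^k\theta_j\beta_j^2,\qquad \boldsymbol\theta\in[0,\infty]^k, \tag{1.1}$$

$$\mathrm{PRSS}^{\mathrm{AL}}(\boldsymbol\beta)=\mathrm{RSS}(\boldsymbol\beta)+2\lambda\sum_{j=1}^k\frac{|\beta_j|}{|b_j|},\qquad \lambda\in[0,\infty). \tag{1.2}$$

Here $\theta_j=\infty$ imposes $\beta_j=0$. Throughout, $\hat\sigma_0^2=\mathrm{RSS}(\boldsymbol b)/n>0$, and every $b_j$ is nonzero, so that (1.2) is defined. This is the setting of Ohishi, Yanagihara & Kawano (2019), hereafter OYK.

The main theorem of OYK (their Theorem 4) says that the two estimators agree once $\boldsymbol\theta$ and $\lambda$ are chosen by minimizing the same model selection criterion (MSC). OYK compute the two criteria along a curve of ridge parameters and find them equal. They take the fact that the optimum over all $k$ ridge parameters lies on this curve from Ohishi, Yanagihara & Fujikoshi (2020), for criteria with positive partial derivatives. For the GCV criterion (Craven & Wahba, 1979), they differentiate the AL criterion piecewise and compare its minimizer with the GR solution of Yanagihara (2018). Ohishi (2021) treats the multivariate case.

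Several other connections between these estimators are known. Breiman (1995) introduced the nonnegative garrote, which multiplies the components of the LSE by nonnegative factors with a bounded sum, and solved it for orthogonal designs. Zou (2006) pointed out its relation to (1.2). The closest work in spirit to our argument is Xiong (2010), who obtained the garrote by directly minimizing criteria such as $C_p$, AIC and BIC (see also Zhang, Yin & Xiong, 2014, Section 2.3). Grandvalet (1998) proved a different equivalence between ridge regression and the Lasso, in which the ridge parameters minimize the penalized RSS under a constraint.

In this paper, we prove the theorem of OYK, including the reduction to a curve, from one observation. At any GRE, the sum in the AL-penalty equals the trace of the hat matrix. Hence the ALE, by its definition, has the smallest RSS among the GREs with the same trace. This optimality is in substance Breiman's solution of the garrote, and passing from a penalized to a constrained minimum is the standard argument of Everett (1963). Our contribution is to use it to settle all criteria at once. The criterion is never differentiated or explicitly minimized, and it need only be a function of the RSS and the trace that is strictly increasing in the RSS.

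Section 2 writes both estimators in terms of shrinkage factors and solves the GCV case explicitly. Section 3 proves the main theorem from Lemmas 1 and 2, independently of the GCV solution. Section 4 concludes, and the Appendix contains the remaining proofs.

## 2. Equivalence under the GCV-Minimization Method

Put $z_j=\sqrt{d_j}\,b_j$. Every vector of coefficients can be written uniquely as $\boldsymbol\beta(\boldsymbol c)=(c_1b_1,\dots,c_kb_k)'$ with $\boldsymbol c\in\mathbb R^k$. Its fitted vector is $\boldsymbol H(\boldsymbol c)\boldsymbol y$, with hat matrix $\boldsymbol H(\boldsymbol c)=\boldsymbol X\,\mathrm{diag}(\boldsymbol c)\boldsymbol D^{-1}\boldsymbol X'$. Since $\boldsymbol y-\boldsymbol X\boldsymbol b$ and the columns of $\boldsymbol X$ are mutually orthogonal, the variance estimator and the generalized degrees of freedom are

$$\hat\sigma^2(\boldsymbol c)=\frac1n\mathrm{RSS}(\boldsymbol\beta(\boldsymbol c))=\hat\sigma_0^2+\frac1n\sum_{j=1}^kz_j^2(1-c_j)^2, \tag{2.1}$$

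$$\mathrm{df}(\boldsymbol c)=1+\mathrm{tr}\,\boldsymbol H(\boldsymbol c)=1+\sum_{j=1}^kc_j. \tag{2.2}$$

The shrinkage factors of the two estimators are well known (see Appendix A.1 for a proof).

**Lemma 1.** *The unique minimizers of* (1.1) *and* (1.2) *are $\boldsymbol\beta(\boldsymbol c^{\mathrm{GR}}(\boldsymbol\theta))$ and $\boldsymbol\beta(\boldsymbol c^{\mathrm{AL}}(\lambda))$, respectively, where*

$$c_j^{\mathrm{GR}}(\boldsymbol\theta)=\frac{d_j}{d_j+\theta_j},\qquad c_j^{\mathrm{AL}}(\lambda)=\Big(1-\frac{\lambda}{z_j^2}\Big)_+,\qquad x_+=\max\{x,0\}.$$

At these factors, $\boldsymbol H$, $\hat\sigma^2$ and $\mathrm{df}$ are exactly the quantities that OYK use for the two methods. The map $\boldsymbol c^{\mathrm{GR}}$ is a bijection from $[0,\infty]^k$ onto the cube $[0,1]^k$. The map $\boldsymbol c^{\mathrm{AL}}$ traces a curve in this cube, which we call the *AL path*. Solving for $\boldsymbol\theta$ gives

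$$\boldsymbol c^{\mathrm{AL}}(h)=\boldsymbol c^{\mathrm{GR}}(\boldsymbol g(h)),\qquad g_j(h)=\begin{cases}d_jh/(z_j^2-h)&(0\le h<z_j^2)\\ \infty&(h\ge z_j^2).\end{cases} \tag{2.3}$$

This $\boldsymbol g$ is the curve of Ohishi, Yanagihara & Fujikoshi (2020).

Thus, tuning by GCV means minimizing

$$\mathrm{GCV}(\boldsymbol c)=\frac{\hat\sigma^2(\boldsymbol c)}{\{1-\mathrm{df}(\boldsymbol c)/n\}^2}$$

over the cube for the GRE, and over the path for the ALE. Let $t_1\le\dots\le t_k$ be the ordered values of $z_1^2,\dots,z_k^2$, let $t_0=0$, and define

$$s_a^2=\frac{n\hat\sigma_0^2+\sum_{j=1}^at_j}{n-k-1+a},\qquad \lambda_*=\min_{0\le a\le k}s_a^2>0.$$

One inequality solves both problems (see Appendix A.2 for the proof).

**Theorem 1.** *In the setting of Section 1, $\boldsymbol c^{\mathrm{AL}}(\lambda_*)$ is the unique minimizer of $\mathrm{GCV}$ on $[0,1]^k$. Hence $\lambda_*$ is an optimal tuning parameter, $\boldsymbol g(\lambda_*)$ is the unique optimal vector of ridge parameters, and the optimized ALE and GRE both have components $(1-\lambda_*/z_j^2)_+b_j$. Moreover, if $s_a^2\in(t_a,t_{a+1}]$ for some $a\le k-1$, then $\lambda_*=s_a^2$.*

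This recovers Theorems 2 and 3 of OYK, which describe the optimum through such an index $a$. The formula for $\lambda_*$ also covers data for which no such index exists, a case that (2.14) of their technical report omits. For example, $\boldsymbol X=(1,1,-1,-1)'/2$ and $\boldsymbol y=\boldsymbol X+(1,-1,1,-1)'$ give $t_1=1$, $s_0^2=2$ and $\lambda_*=5/3$, so both optimized estimators are zero.

## 3. Equivalence under the MSC-Minimization Method

We now turn to a general criterion. Let $\hat\sigma_\infty^2=\boldsymbol y'\boldsymbol y/n=\hat\sigma^2(\boldsymbol 0)$. By (2.1), $\hat\sigma^2(\boldsymbol c)\in(0,\hat\sigma_\infty^2]$ on the cube.

**Definition 1.** *An MSC is a function $M(\boldsymbol c)=f(\hat\sigma^2(\boldsymbol c),\mathrm{df}(\boldsymbol c))$, where $f:(0,\hat\sigma_\infty^2]\times[1,u_0)\to\mathbb R$, $u_0>1$, and $f(r,u)$ is strictly increasing in $r$ for each fixed $u$.*

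OYK require $f$ to be continuous and positive, with positive partial derivatives in both variables. Definition 1 therefore includes all of their criteria. The criteria for the two methods are

$$\mathrm{MSC}_{\mathrm{AL}}(\lambda)=M(\boldsymbol c^{\mathrm{AL}}(\lambda)),\qquad \mathrm{MSC}_{\mathrm{GR}}(\boldsymbol\theta)=M(\boldsymbol c^{\mathrm{GR}}(\boldsymbol\theta)).$$

Each is minimized where it is defined, that is, where $\mathrm{df}<u_0$. This is no restriction if $u_0>k+1$.

The key comparison does not involve $f$ (see Appendix A.3 for the proof).

**Lemma 2.** *If $\boldsymbol c\in[0,1]^k$ is not on the AL path, then some $\lambda\ge0$ satisfies*

$$\mathrm{df}(\boldsymbol c^{\mathrm{AL}}(\lambda))=\mathrm{df}(\boldsymbol c),\qquad \hat\sigma^2(\boldsymbol c^{\mathrm{AL}}(\lambda))<\hat\sigma^2(\boldsymbol c).$$

By Lemma 2 and Definition 1, whenever $M$ is defined at a point of the cube off the path, it is defined and strictly smaller at some point on the path. So a minimizer of $M$ over the cube lies on the path, and a minimizer over the path is also a minimizer over the cube. The two problems therefore have the same minimizers $\boldsymbol c$. Moreover, (2.3) gives $\mathrm{MSC}_{\mathrm{AL}}(h)=\mathrm{MSC}_{\mathrm{GR}}(\boldsymbol g(h))$ and $\hat{\boldsymbol\beta}^{\mathrm{AL}}_h=\hat{\boldsymbol\beta}^{\mathrm{GR}}_{\boldsymbol g(h)}$. Since $\boldsymbol c^{\mathrm{GR}}$ is a bijection onto the cube, this proves the main theorem.

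**Theorem 2.** *In the setting of Section 1, take any MSC as in Definition 1, and let $\Lambda$ be the set of minimizers of $\mathrm{MSC}_{\mathrm{AL}}$. Then:*

1. *The set of minimizers of $h\mapsto\mathrm{MSC}_{\mathrm{GR}}(\boldsymbol g(h))$ is $\Lambda$.*
2. *The set of minimizers of $\mathrm{MSC}_{\mathrm{GR}}$ over all $k$ ridge parameters is $\{\boldsymbol g(\hat\lambda):\hat\lambda\in\Lambda\}$.*
3. *For every $\hat\lambda\in\Lambda$ and $\hat{\boldsymbol\theta}=\boldsymbol g(\hat\lambda)$, we have $\hat{\boldsymbol\beta}^{\mathrm{AL}}_{\hat\lambda}=\hat{\boldsymbol\beta}^{\mathrm{GR}}_{\hat{\boldsymbol\theta}}$.*

*In particular, the optimized ALEs are exactly the optimized GREs.*

This contains Theorem 4 of OYK together with the reduction on which it rests. We state it for sets because minimizers need not be unique: for instance, all $\lambda\ge t_k$ give the same estimate. If $f$ is continuous and $u_0>k+1$, then $\Lambda$ is nonempty, because $\mathrm{MSC}_{\mathrm{AL}}$ is continuous on $[0,t_k]$ and constant on $[t_k,\infty)$. This applies, with $u_0=n$, to the generalized $C_p$, the GIC and the extended GCV considered by OYK.

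## 4. Conclusion

With orthogonal explanatory variables and weights $1/|b_j|$, the GREs fill a cube of shrinkage factors. The AL path consists of the best-fitting point of the cube at each value of the trace degrees of freedom. A criterion that strictly prefers a smaller RSS at fixed degrees of freedom can therefore select only points of the path. This accounts for the equivalence found by OYK, and shows that it does not depend on smoothness of the criterion or on its monotonicity in the degrees of freedom. Without orthogonality, a GRE need not shrink each component of the LSE by a factor in $[0,1]$, and we make no claim about that case.

## Appendix

### A.1. Proof of Lemma 1

By (2.1), both objectives separate over the coordinates of $\boldsymbol c$. For (1.1), the $j$th term is $b_j^2\{d_j(1-c_j)^2+\theta_jc_j^2\}$. Its unique minimizer is $d_j/(d_j+\theta_j)$, read as $0$ when $\theta_j=\infty$.

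For (1.2), the $j$th term is $z_j^2(1-c_j)^2+2\lambda|c_j|$. It is larger at any $c_j<0$ than at $0$, and for $c_j\ge0$ it equals $z_j^2\{c_j-(1-\lambda/z_j^2)\}^2$ plus a constant. Its unique minimizer is therefore $(1-\lambda/z_j^2)_+$. $\square$

### A.2. Proof of Theorem 1

Put $m=n-k-1>0$. The definition of $\lambda_*$ says that $m\lambda_*+\sum_{j=1}^a(\lambda_*-t_j)\le n\hat\sigma_0^2$ for every $a$, with equality for some $a$. The largest of these sums consists of all the positive terms, so

$$m\lambda_*+\sum_{j=1}^k(\lambda_*-z_j^2)_+=n\hat\sigma_0^2. \tag{A.1}$$

Define

$$\boldsymbol e(\boldsymbol c)=\big(\sqrt n\,\hat\sigma_0,\ z_1(1-c_1),\dots,z_k(1-c_k)\big)',$$

so that $\mathrm{GCV}(\boldsymbol c)=n\|\boldsymbol e(\boldsymbol c)\|^2/\{n-\mathrm{df}(\boldsymbol c)\}^2$. On the cube, $n-\mathrm{df}(\boldsymbol c)\ge m>0$. Write $\boldsymbol c^*=\boldsymbol c^{\mathrm{AL}}(\lambda_*)$ and $\boldsymbol e^*=\boldsymbol e(\boldsymbol c^*)$. Since $z_j^2(1-c_j^*)=\lambda_*-(\lambda_*-z_j^2)_+$, equation (A.1) gives

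$$\begin{aligned}\boldsymbol e(\boldsymbol c)'\boldsymbol e^*&=n\hat\sigma_0^2+\sum_{j=1}^k(1-c_j)\{\lambda_*-(\lambda_*-z_j^2)_+\}\\&=\lambda_*\{n-\mathrm{df}(\boldsymbol c)\}+\sum_{j=1}^kc_j(\lambda_*-z_j^2)_+.\end{aligned}$$

The last sum is nonnegative on the cube and vanishes at $\boldsymbol c^*$. By the Cauchy–Schwarz inequality, every $\boldsymbol c\in[0,1]^k$ thus satisfies

$$\frac{\|\boldsymbol e(\boldsymbol c)\|}{n-\mathrm{df}(\boldsymbol c)}\ \ge\ \frac{\lambda_*}{\|\boldsymbol e^*\|}\ =\ \frac{\|\boldsymbol e^*\|}{n-\mathrm{df}(\boldsymbol c^*)}.$$

Equality forces $\boldsymbol e(\boldsymbol c)$ and $\boldsymbol e^*$ to be proportional. They have the same nonzero first coordinate, so they are then equal, and $\boldsymbol c=\boldsymbol c^*$. Hence $\boldsymbol c^*$ is the unique minimizer. The statements about the parameters and estimators follow from Lemma 1 and (2.3).

Finally, if $s_a^2\in(t_a,t_{a+1}]$, then (A.1) also holds with $s_a^2$ in place of $\lambda_*$, by the definition of $s_a^2$. The left side of (A.1) is strictly increasing in $\lambda_*$, so $s_a^2=\lambda_*$. $\square$

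### A.3. Proof of Lemma 2

The function $\lambda\mapsto\mathrm{df}(\boldsymbol c^{\mathrm{AL}}(\lambda))$ is continuous, equals $k+1$ at $0$, and equals $1$ at $\max_jz_j^2$. Hence it takes the value $\mathrm{df}(\boldsymbol c)\in[1,k+1]$ at some $\lambda$.

For this $\lambda$, the penalty in (1.2) has the same value, $2\lambda\{\mathrm{df}(\boldsymbol c)-1\}$, at the two distinct points $\boldsymbol\beta(\boldsymbol c)$ and $\boldsymbol\beta(\boldsymbol c^{\mathrm{AL}}(\lambda))$. By Lemma 1, the second point is the unique minimizer of (1.2), so its RSS is strictly smaller. $\square$
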